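\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amssymb, amsmath}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm{d}}

\title{\Large Strong Stability of Flat Rigid Contacts:\\
Closed-Form Friction Margins for the Contact Wrench Cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The contact wrench cone certifies \emph{weak} stability: some solution of the
equations of motion keeps the foot in place. We ask how much extra friction
makes it certify \emph{strong} stability, where every solution does. For one
rigid foot on a plane, we show that the true friction coefficient must be at
least $\Gamma$ times the planned one, where $\Gamma$ does not depend on the
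inertia of the robot. This margin is necessary for every inertia. It is
sufficient when the planned coefficient is below an explicit inertia-dependent
threshold. For circular Coulomb friction we give $\Gamma$ in closed form for
all compact, non-collinear contact sets. For the rectangular cone of Caron,
Pham and Nakamura, $\Gamma=1$ in their four-corner pyramidal model. Apart from
tripods, the affine images of that model are the only non-collinear flat
contacts with symmetric friction whose own cone has $\Gamma=1$. Under circular
friction their cone needs $\Gamma=\sqrt2$ if the foot rests on its corners. If
it rests on its edges, the cone needs $\Gamma=1+sX/((1-s)Y)$, where $X\ge Y$
are the half-sides and the planner scales them by $s\in[1/3,1)$. Finally, under
circular friction, the cone of $n$ contact points can have
$\Gamma\le\gamma$ for any fixed $\gamma>1$, but the least possible ratio of the
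largest to the smallest distance between the points is then of order
$((\gamma+1)/(\gamma-1))^n$.
\end{abstract}

\section{Introduction}

A robot commands its joint torques, and through them the wrench needed to hold
its support foot. It does not command how this wrench is shared among the
points of a rigid sole. One distribution of the normal load may therefore hold
the foot while another, with the same center of pressure, lets it spin. Pang
and Trinkle \cite{pang} call a contact \emph{weakly} stable when some solution
of the equations of motion keeps it fixed, and \emph{strongly} stable when all
solutions do.

Caron, Pham and Nakamura \cite{cpn} characterized weak stability of a
rectangular foot under pyramidal friction by sixteen linear inequalities, eight
of which bound the yaw torque. They leave strong stability aside. In their
experiment they add two empirical safety margins, a smaller support area and a
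smaller friction coefficient. It is natural to ask whether such margins can
upgrade the weak criterion to a strong one, and how large they must be.

Less is known about strong stability. It goes back to Jellett's distinction
between possible and necessary equilibrium, and was studied in \cite{pang}
through complementarity theory. Balkcom and Trinkle \cite{balkcom} treat planar
problems by set operations on the wrench cones of the contact modes. Rozenblat
\cite{rozenblat} gives formulae for a spatial body with one contact point. For
several points on a plane, Chernous'ko \cite{chernousko} introduced a static
condition of \emph{guaranteed equilibrium}, which asks that friction suffice
for every admissible normal load. Unknown loads are also a classical theme in
the mechanics of pushing \cite{peshkin}. We know of no earlier determination of
the friction margin that separates the weak notion from the strong one.

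Our argument has two steps. First, whatever the inertia, a strongly stable
wrench must withstand the least favorable load, because an arbitrarily small
unevenness of the floor can select that load. Second, by Ptolemy's inequality,
the best and worst loads differ most when the foot spins about one of its own
contact points. The first step gives a lower bound $\Gamma$ on the margin for
every robot, and an energy estimate shows that it is attained when the planned
friction is below an inertia-dependent threshold. The second step gives
$\Gamma$ in closed form for circular friction.

Section~\ref{sec:background} fixes the model. Section~\ref{sec:margin} proves
the lower bound and its converse, and Section~\ref{sec:formula} derives the
closed form. Section~\ref{sec:rect} computes the margins of the cone of
\cite{cpn} and compares them with those used in that paper.
Section~\ref{sec:many} treats feet with many contact points, and
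Section~\ref{sec:conclusion} concludes. The longer proofs are in the
appendices.

\section{Background}
\label{sec:background}

\subsection{Loads and Wrenches}

The floor is the plane $z=0$, with points $p=(x,y)$ and Euclidean norm
$|\cdot|$. A \emph{planar twist} is a field $v(p)=v_0+\omega p^\perp$, where
$p^\perp=(-y,x)$. It is either a translation or a multiple of the \emph{spin}
$(p-c)^\perp$ about some point $c$.

We split a wrench $w$ into its normal part $w^n=(f^z,\tau^x,\tau^y)$ and its
tangential part $w^t=(f^x,f^y,\tau^z)$. These are dual to affine functions
$\ell$ and to planar twists $v$. For forces $(f_i^t,f_i^z)$ at points $p_i$,
\[
 \ip{\ell}{w^n}=\sum_i f_i^z\,\ell(p_i),\qquad
 \ip{v}{w^t}=\sum_i f_i^t\cdot v(p_i).
\]
A \emph{load} is a finitely supported measure
$\nu=\sum_i f_i^z\delta_{p_i}\ge0$, and $w^n$ is its \emph{resultant}. Two
loads have the same resultant when they give every affine function the same
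integral. By Carath\'eodory's theorem, pressure fields produce no further
wrenches.

A friction law consists of a norm $\|\cdot\|$ and a coefficient $\mu>0$. A
force is \emph{admissible} when $f^z\ge0$ and
\[
 f^t\cdot u\le\mu f^z\|u\|\quad\text{for all }u\in\mathbb R^2.
\]
The \emph{friction set} is the set of admissible $f^t$ for $f^z=1$. The
Euclidean norm gives the circular Coulomb cone. The norm
$\|u\|_1=|u_x|+|u_y|$ gives the pyramid $|f^x|,|f^y|\le\mu f^z$ of \cite{cpn}.

We distinguish two models. In the \emph{physical} model, the foot touches the
floor on a compact set $S$, with friction $(\|\cdot\|,\mu)$. The
\emph{planner} uses a compact set $T\subset\conv S$ and friction
$(\|\cdot\|',\mu')$. We always assume that $T$, and hence $S$, is not contained
in a line. The \emph{planned wrench cone} $K$ consists of the wrenches of
forces on $T$ that are admissible for the planner. It is convex and has
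nonempty interior.

\subsection{Weak and Strong Stability}

Consider a floating-base robot in single support, with the foot at rest. Fix
its state and joint torques. The acceleration $a$ of the foot then depends on
the contact wrench by
\begin{equation}\label{eq:motion}
 a=G(w-w_0),\qquad G=JM^{-1}J^\top\succ0,
\end{equation}
where $M$ is the inertia matrix, $J$ is the contact Jacobian, and $w_0$ is the
wrench needed to hold the foot. We write $a=(a^n,a^t)$. The normal acceleration
$a^n(p)$ is an affine function, the tangential acceleration $a^t(p)$ is a
planar twist, and $\ip aw=\ip{a^n}{w^n}+\ip{a^t}{w^t}$.

A \emph{solution} is an acceleration $a$ together with admissible forces at
points $p_i\in S$ whose wrench satisfies \eqref{eq:motion}, such that
\begin{equation}\label{eq:contact}
 a^n\ge0\text{ on }S,\qquad f_i^z\,a^n(p_i)=0,\qquad
 f_i^t\cdot a^t(p_i)=-\mu f_i^z\|a^t(p_i)\|.
\end{equation}
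These conditions express non-penetration, complementarity and maximal
dissipation.

\begin{definition}[after \cite{pang}]
The wrench $w_0$ is \emph{weakly stable} if some solution has $a=0$. It is
\emph{strongly stable} if, moreover, every solution has $a=0$.
\end{definition}

When the two models coincide, $K$ is the set of weakly stable wrenches.

\section{Friction Margin}
\label{sec:margin}

\begin{definition}
The \emph{margin} $\Gamma$ is the least constant such that
\begin{equation}\label{eq:gamma}
 \int\|v\|'\dd\nu'\le\Gamma\int\|v\|\dd\nu
\end{equation}
for all planar twists $v$ and all loads $\nu$ on $S$ and $\nu'$ on $T$ with the
same resultant. If there is no such constant, $\Gamma=\infty$.
\end{definition}

The inertia enters through two other constants. Put $|w|_G^2=\ip{Gw}{w}$, and
regard $w^n$ and $w^t$ as wrenches whose other part is zero. Let $|\ell|_*$ and
$|v|_*$ be the norms dual to $|w^n|_G$ and $|w^t|_G$. In terms of the blocks of
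$G$, define
\begin{align*}
 \theta&=\big\|G_{nn}^{-1/2}G_{nt}G_{tt}^{-1/2}\big\|_{\rm op}<1,\\
 L&=\sup\{|\ell|_*:\ \ell\ge0\text{ on }T,\ \ell\le\|v\|\text{ on }S,\
 |v|_*\le1\}.
\end{align*}
Thus $\theta$ measures the coupling between normal and tangential motion. The
constant $L$ is finite, since the functions $\ell$ in its definition are
uniformly bounded at three non-collinear points of $T$.

\begin{proposition}\label{prop:main}
Let $G$ be any positive definite matrix.
\begin{itemize}
\item[(i)] If $\mu<\Gamma\mu'$, some wrench in the interior of $K$ is not
strongly stable.
\item[(ii)] If $\mu\ge\Gamma\mu'$ and
\begin{equation}\label{eq:small}
 \Gamma\mu' L\,\theta<\sqrt{1-\theta^2},
\end{equation}
then every wrench in $K$ is strongly stable.
\end{itemize}
\end{proposition}

Part (i) rests on the next lemma, proved in Appendix~\ref{app:worst}. It says
that strong stability implies guaranteed equilibrium in the sense of
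\cite{chernousko}. Write
\[
 \Phi_v(w^n)=\inf\Big\{\int\|v\|\dd\nu:\ \nu\text{ a load on $S$ with
 resultant }w^n\Big\}.
\]
This function is finite and sublinear on the cone of resultants of loads on
$S$.

\begin{lemma}\label{lem:worst}
If $w_0$ is strongly stable and $w_0^n$ is interior to that cone, then
$\ip{v}{w_0^t}\le\mu\,\Phi_v(w_0^n)$ for every planar twist $v$.
\end{lemma}

\emph{Proof of Proposition~\ref{prop:main}:} (i) Suppose that all interior
wrenches of $K$ are strongly stable, and fix one of them, $w_1$. Take
$v,\nu,\nu'$ as in \eqref{eq:gamma}. Choosing the friction force at each atom of
$\nu'$ to maximize its product with $v$ gives a wrench $w\in K$ with
$\ip v{w^t}=\mu'\int\|v\|'\dd\nu'$. For $\eta>0$ the lemma applies to
$w+\eta w_1$, so
\[
 \ip v{w^t+\eta w_1^t}\le\mu\int\|v\|\dd\nu+\mu\eta\,\Phi_v(w_1^n).
\]
Letting $\eta\to0$ gives $\Gamma\le\mu/\mu'$.

(ii) Let $w_0\in K$, take any solution, and put $v=a^t$. By \eqref{eq:gamma},
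the convex hulls of
\[
 \{(p,r):p\in T,\ r\le\mu'\|v(p)\|'\}\quad\text{and}\quad
 \{(p,r):p\in S,\ r>\Gamma\mu'\|v(p)\|\}
\]
are disjoint. A plane separating them is not vertical, because their
projections share an interior point. It is thus the graph of an affine function
$\ell$ with
\begin{equation}\label{eq:sandwich}
 \mu'\|v\|'\le\ell\ \text{ on }T,\qquad
 \ell\le\Gamma\mu'\|v\|\ \text{ on }S.
\end{equation}
The first inequality gives $-\ip v{w_0^t}\le\ip\ell{w_0^n}$. The second, with
\eqref{eq:contact} and $\mu\ge\Gamma\mu'$, gives
$\ip v{w^t}\le-\ip\ell{w^n}$. We also have
$\ip{a^n}{w^n}=0\le\ip{a^n}{w_0^n}$. For $d=w-w_0$, it follows that
\begin{equation}\label{eq:energy}
 \ip{a^n}{d^n}\le0,\qquad |d|_G^2=\ip ad\le-\ip\ell{d^n}.
\end{equation}
As $a=Gd$, the first of these implies
$|d^n|_G^2\le-\ip{Gd^t}{d^n}\le\theta|d^n|_G|d^t|_G$. Completing the square
gives $|d|_G^2\ge(1-\theta^2)|d^t|_G^2$. Hence
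$|d^n|_G\le\theta|d|_G/\sqrt{1-\theta^2}$. By Cauchy--Schwarz,
$|v|_*\le|d|_G$, so $|\ell|_*\le\Gamma\mu'L|d|_G$. Substituting in
\eqref{eq:energy},
\[
 |d|_G^2\le\frac{\Gamma\mu'L\theta}{\sqrt{1-\theta^2}}\,|d|_G^2 .
\]
By \eqref{eq:small}, $d=0$ and therefore $a=0$. $\Box$

\medskip
Small-friction hypotheses are customary in uniqueness results for rigid contact
\cite{trinkle}. Condition \eqref{eq:small} restricts only the planned
coefficient $\mu'$, and for finite $\Gamma$ it is automatic when $\theta=0$.
Some hypothesis involving $G$ is unavoidable. Indeed, take $w_0\in K$ with
$w_0^t\ne0$, and $a$ with $a^n=0$ and $\ip a{w_0}<0$. There is a positive
definite $G$ with $Gw_0=-a$. Zero contact forces then give a solution with
$a\ne0$, however large $\mu$ is.

\section{Closed Form for Coulomb Friction}
\label{sec:formula}

Call a point of $S$ a \emph{pivot} if it lies in $\conv T$ and is not an
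extreme point of $\conv T$. A pivot $A$ forces $\Gamma=\infty$ for any friction
laws. To see this, take $\nu=\delta_A$, a load $\nu'\neq\delta_A$ on $T$ with
the same resultant, and the spin about $A$.

\begin{proposition}\label{prop:formula}
Assume that both friction laws are circular and that there is no pivot. Then
\begin{equation}\label{eq:formula}
 \Gamma=\sup_{ABCD}\ \frac{\cos\frac{\alpha-\beta}2}{\cos\frac{\alpha+\beta}2},
 \qquad\alpha=\angle BAC,\quad\beta=\angle CAD,
\end{equation}
where $ABCD$ ranges over the strictly convex quadrilaterals with $A,C\in S$ and
$B,D\in T$. If there is none, $\Gamma=1$. Moreover, \eqref{eq:gamma} holds with
a constant $\gamma\ge1$ as soon as it does for the spins about points of $S$.
\end{proposition}

\emph{Proof:} translations give $\Gamma\ge1$. Once finite sets of possible
atoms are fixed, the pairs $(\nu,\nu')$ with equal resultants form a pointed
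polyhedral cone. Inequality \eqref{eq:gamma} is linear in the pair, so it
suffices to check it on the extreme rays. On such a ray, the vectors
$(1,p)\in\mathbb R^3$, listed over the atoms of both loads, have a
one-dimensional space of linear relations. There are thus at most four atoms,
and four atoms cannot be collinear.

If $\nu'$ has one atom, \eqref{eq:gamma} holds with constant $1$ by convexity
of $|v|$. If $\nu$ has one atom and $\nu'$ has several, there is a pivot. In
the remaining case, the atoms $A,C$ of $\nu$ and $B,D$ of $\nu'$ span two
segments that cross at a point
\[
 Z=m_AA+m_CC=m_BB+m_DD,\qquad m_A+m_C=m_B+m_D=1 .
\]
In complex notation $v(p)=v_0+i\omega p$, so
$(A-C)v(B)=(B-C)v(A)+(A-B)v(C)$. Taking moduli gives Ptolemy's inequality
\[
 |AC|\,|v(B)|\le|BC|\,|v(A)|+|AB|\,|v(C)|,
\]
and the same holds with $D$ in place of $B$. Since $|AZ|=m_C|AC|$ and
$|CZ|=m_A|AC|$, we obtain
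\[
 m_B|v(B)|+m_D|v(D)|\le g_C\,m_A|v(A)|+g_A\,m_C|v(C)|,
\]
where $g_A=(m_B|AB|+m_D|AD|)/|AZ|$ and $g_C$ is defined symmetrically. The
spins about $A$ and $C$ attain the ratios $g_A$ and $g_C$. The best constant
for this pair of loads is therefore $\max(g_A,g_C)$.

Finally, resolve $Z-A=m_B(B-A)+m_D(D-A)$ across and along $AC$:
\[
 m_B|AB|\sin\alpha=m_D|AD|\sin\beta,\qquad
 |AZ|=m_B|AB|\cos\alpha+m_D|AD|\cos\beta .
\]
Thus $g_A=(\sin\alpha+\sin\beta)/\sin(\alpha+\beta)$, which is the ratio in
\eqref{eq:formula}. $\Box$

\medskip
Here are three instances.
\begin{itemize}
\item If $S=T$ consists of the points $(\pm X,\pm Y)$, then
$\Gamma=(X+Y)/\sqrt{X^2+Y^2}$.
\item If $S=T$ is the vertex set of a regular $n$-gon with $n$ even, then
$\Gamma=1/\sin(\pi/n)$.
\item If $S$ is the boundary of a convex sole and $T$ lies in its interior,
then $\Gamma=1/\cos(\psi/2)$, where $\psi$ is the largest angle subtended by
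$T$ at a point $A\in S$. The supremum is attained with $C$ on the bisector of
that angle.
\end{itemize}

\section{Margins for Rectangular Surfaces}
\label{sec:rect}

Let $P=[-X,X]\times[-Y,Y]$ with $X\ge Y>0$. Let the planner use pyramidal
friction and the four corners $T$ of the scaled rectangle $sP$, where
$0<s\le1$. Then $K$ is the closed cone given by the formulae of
\cite[Proposition~2]{cpn} with parameters $sX$, $sY$ and $\mu'$.

\begin{proposition}\label{prop:rect}
The margin of this cone is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lllll}
 & contact set $S$ & physical friction & range of $s$ & $\Gamma$\\\hline
(a) & corners of $P$ & pyramidal & $(0,1]$ & $1$\\
(b) & corners of $P$ & circular & $(0,1]$ & $\sqrt2$\\
(c) & boundary of $P$ & circular & $[\frac{Y}{2X+Y},1)$ &
 $1+\frac{sX}{(1-s)Y}$\\
(d) & boundary of $P$ & any & $\{1\}$ & $\infty$\\
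(e) & all of $P$ & any & $(0,1]$ & $\infty$
\end{tabular}
\end{center}
\end{proposition}

\emph{Proof:} in (d) and (e) there is a pivot. Next,
$\|v\|_1=|v_{0x}-\omega y|+|v_{0y}+\omega x|$ is a function of $y$ plus a
function of $x$. It therefore agrees with an affine function on the corners of
$P$, and by convexity lies below that function on $P$. This gives $\Gamma\le1$
in (a). With $\|v\|_1\le\sqrt2|v|$ it gives $\Gamma\le\sqrt2$ in (b). The
translation $v=(1,1)$ attains both values.

For (c), put $e=(1-s)Y$ and $\sigma=sX/e$. The range of $s$ means that
$\sigma\ge1/2$. Take unit loads $\nu$ on $(0,\pm Y)$ and $\nu'$ on
$(\pm sX,sY)$, both with barycenter $(0,sY)$. For the spin about $(0,Y)$, the
two integrals in \eqref{eq:gamma} are $sX+e$ and $e$. Hence
$\Gamma\ge1+\sigma$.

For the upper bound, translations have ratio at most $\sqrt2<1+\sigma$, so
consider the spin about a point $c$. Let $\xi$ and $\zeta$ be the points of
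$[-1,1]$ nearest to $c_x/(sX)$ and $c_y/(sY)$. On $T$ we have
$\|v\|_1=\ell_1+\ell_2$, where
\[
 \ell_1=-\xi(x-c_x)+sX(1-\xi^2),\qquad
 \ell_2=-\zeta(y-c_y)+sY(1-\zeta^2)
\]
interpolate $|x-c_x|$ at $x=\pm sX$ and $|y-c_y|$ at $y=\pm sY$. Let $\nu$ be a
unit load on $\partial P$ with barycenter in $sP$. We must show that
$\int(\ell_1+\ell_2)\dd\nu\le(1+\sigma)\int|p-c|\dd\nu$.

If $\ell_2\le|y-c_y|$ at a point $p$, then
\begin{equation}\label{eq:point}
 \ell_1+\ell_2\le\sqrt{1+\eta^2}\,|p-c|+\sigma(1-\eta^2)\,e
\end{equation}
at that point, with $\eta=\xi$. If $\ell_1\le|x-c_x|$, the same holds with
$\eta=\zeta$, because $sY\le\sigma e$. Since $\sigma\geq1/2$,
\begin{equation}\label{eq:coef}
 \sqrt{1+\eta^2}+\sigma(1-\eta^2)\le1+\tfrac12\eta^2+\sigma(1-\eta^2)
 \le1+\sigma .
\end{equation}

Suppose first that $c\in sP$. A chord of a convex function lies below the
function outside the interval of interpolation. So $\ell_2\le|y-c_y|$ on the
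sides $y=\pm Y$, and $\ell_1\le|x-c_x|$ on the sides $x=\pm X$. As
$|p-c|\ge e$ on $\partial P$, \eqref{eq:point} and \eqref{eq:coef} give the
bound pointwise.

If $c\notin sP$, then $|\xi|=1$ or $|\zeta|=1$, so \eqref{eq:point} holds
everywhere with a single value of $\eta$. By \eqref{eq:coef}, it is enough to
prove that $\int|p-c|\dd\nu\ge e$. Move the origin to the barycenter of $\nu$,
so that $|p|\ge e$ on $\partial P$. If $|c|\ge e$, apply Jensen's inequality.
Otherwise,
\[
 |p-c|^2-\Big(e-\frac{p\cdot c}e\Big)^2\ge
 (|p|^2-e^2)\Big(1-\frac{|c|^2}{e^2}\Big)\ge0,
\]
and we integrate $|p-c|\ge e-p\cdot c/e$. $\Box$

\medskip
Each line has a practical reading. Line (a) says that, under \eqref{eq:small},
the formulae of \cite{cpn} characterize strong as well as weak stability in the
four-corner model where they were derived. Line (b) says that the usual
inscribed pyramid, $\mu'=\mu/\sqrt2$, already provides the required margin.
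Line (e) is the familiar fact that a load concentrated at the center of
pressure resists no torque about it. Corners, edges and full surface have the
same weakly stable wrenches, but they need very different margins.

Line (c) is the exact trade-off between the two safety margins of \cite{cpn},
whose simulator distributes forces along the edges of the sole. That experiment
uses $\mu/\mu'=2$ and a scaling of 45\%. Read as $s=0.45$, these values meet
the necessary condition only if $X/Y\le11/9$. Reading the percentage as a
reduction, or as a ratio of areas, gives a larger $s$ and a larger margin. This
is a statement about the rigid model \eqref{eq:contact} and the whole cone. It
does not contradict the success of one simulated motion.

For a single rigid block, \eqref{eq:small} can be replaced by a mild geometric
condition. For a cube it reads $\mu'<1$.

\begin{proposition}\label{prop:box}
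Let the system be a homogeneous box $P\times[0,h]$, in case (a) or (b), and
assume $\mu'h<\sqrt{2(X^2+Y^2)}$. Then all wrenches of $K$ are strongly stable
if and only if $\mu\ge\Gamma\mu'$.
\end{proposition}

The absence of a margin in line (a) is exceptional.

\begin{proposition}\label{prop:rigid}
Let $T=S$ and $\|\cdot\|'=\|\cdot\|$. Then $\Gamma=1$ if and only if either $S$
has three points, or $S$ is the vertex set of a parallelogram and the friction
set is a parallelogram with the same side directions.
\end{proposition}

These two statements are proved in Appendices~\ref{app:box}
and~\ref{app:rigid}. By Proposition~\ref{prop:main}(i), every other contact in
our model has wrenches that are weakly but not strongly stable, for every
inertia and every $\mu>0$.

\section{Feet with Many Contact Points}
\label{sec:many}

Adding a contact point can only enlarge the wrench cone, but it may also raise
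the margin. Let $S=T$ consist of $n\ge3$ points, with circular friction in both
models. The \emph{spread} of $S$ is its diameter divided by the least distance
between two of its points.

\begin{proposition}\label{prop:many}
In this setting:
\begin{itemize}
\item[(i)] If $\conv S$ has minimal width $W$ and diameter $D$, then
$\Gamma\ge W/(D\sin(\pi/n))$.
\item[(ii)] Fix $\gamma>1$ and put $\rho=(\gamma+1)/(\gamma-1)$. For every $n$
there are sets with $\Gamma\le\gamma$. The infimum of their spreads lies
between $c_\gamma\rho^n$ and $C_\gamma\rho^n$, where $c_\gamma,C_\gamma>0$
depend only on $\gamma$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:many}. By (i), the margin grows at least
linearly with $n$ on any sole of fixed proportions. Regular polygons with $n$
even attain the bound up to the factor $\cos(\pi/n)$. By (ii), the number of
points alone does not bound the margin away from $1$, but a bounded margin
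requires exponentially uneven spacing. The optimal rate is reached by points
on one half of a thin ellipse.

\section{Conclusion}
\label{sec:conclusion}

For one flat rigid contact, we determined the friction margin that a wrench
cone needs in order to certify strong stability. The lower bound holds for
every inertia and every friction coefficient. It is attained under
\eqref{eq:small}, and for boxes under the condition of
Proposition~\ref{prop:box}. We do not claim that these two thresholds are
sharp, and \eqref{eq:small} may be restrictive for a robot with strong inertial
coupling. Beyond them a larger margin may be needed, or none may suffice. All
statements concern instantaneous accelerations in single support.

\appendix

\section{Proof of Lemma \ref{lem:worst}}
\label{app:worst}

We use the fixed-point formulation of \cite{acary}, with an extra term
$\varepsilon\|v(p)\|$ that acts as a shallow depression in the floor. For
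$\varepsilon>0$ and an acceleration $b$, let $a(b)$ be the unique minimizer of
$\frac12\ip a{G^{-1}a}+\ip a{w_0}$ subject to
\[
 \mu\|a^t(p)\|\le a^n(p)+\varepsilon\|v(p)\|+\mu\|b^t(p)\|\qquad(p\in S).
\]
Since $a=0$ is feasible, $a(b)$ lies in the compact ellipsoid where the
objective is nonpositive. This ellipsoid depends on neither $b$ nor
$\varepsilon$. Adding a positive constant to $a^n$ makes any feasible point
strictly feasible. Hence the feasible set, and with it $a(b)$, varies
continuously with $b$. Brouwer's theorem gives a fixed point $a_\varepsilon$,
at which the constraint reads
\begin{equation}\label{eq:floor}
 a_\varepsilon^n+\varepsilon\|v\|\ge0\quad\text{on }S.
\end{equation}

Write $\|a^t(p)\|=\max_u u\cdot a^t(p)$, with $u$ in the dual unit ball. The
constraints become a compact family of linear inequalities satisfying Slater's
condition. By the Karush--Kuhn--Tucker and Carath\'eodory theorems,
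$w_\varepsilon=G^{-1}a_\varepsilon+w_0$ is the wrench of at most six forces
$(f_i^t,f_i^z)=\lambda_i(-\mu u_i,1)$ at points $p_i\in S$. Here
$\lambda_i\ge0$ and the corresponding constraints are active:
\[
 u_i\cdot a_\varepsilon^t(p_i)=\|a_\varepsilon^t(p_i)\|,\qquad
 a_\varepsilon^n(p_i)+\varepsilon\|v(p_i)\|=0 .
\]
Let $\nu_\varepsilon$ be their load. By \eqref{eq:floor}, any load $\nu$ on $S$
with the same resultant satisfies
\[
 \varepsilon\int\|v\|\dd\nu\ge-\ip{a_\varepsilon^n}{w_\varepsilon^n}
 =\varepsilon\int\|v\|\dd\nu_\varepsilon .
\]
Therefore
$\ip v{w_\varepsilon^t}\le\mu\int\|v\|\dd\nu_\varepsilon
=\mu\,\Phi_v(w_\varepsilon^n)$.

The wrenches $w_\varepsilon$ are bounded, and hence so are the $\lambda_i$.
Along a sequence $\varepsilon\to0$, the accelerations, points and forces thus
converge to a solution of \eqref{eq:motion}--\eqref{eq:contact}. By strong
stability its acceleration is zero, so $w_\varepsilon\to w_0$. The convex
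function $\Phi_v$ is continuous at the interior point $w_0^n$, and the
inequality passes to the limit. $\Box$

\section{Proof of Proposition \ref{prop:box}}
\label{app:box}

Necessity is Proposition~\ref{prop:main}(i). For sufficiency, take a solution
with $a^t=v_0+\omega p^\perp$. Let $\ell$ be the affine function equal to
$\mu'\|a^t\|_1$ on the corners of $P$. It satisfies \eqref{eq:sandwich}, so
\eqref{eq:energy} holds. Moreover $\ell\ge0$ on $P$ and
$|\nabla\ell|\le\sqrt2\,\mu'|\omega|$.

Normalize the mass to $1$, and let $\mathbb E$ denote the mean over the box. At
a point $(p,z)$, the rigid field of $a$ has vertical part $a^n(p)$ and
horizontal part $q(z)+\omega p^\perp$, where $q(z)=v_0-z\nabla a^n$. The field
of $(\ell,0)$ has vertical part $\ell(p)$ and horizontal part $-z\nabla\ell$.
The bilinear form $G^{-1}$ is the mean inner product of such fields, and
$d=G^{-1}a$. Put $U^2=\mathbb E|q|^2$ and $R^2=X^2+Y^2$. Then
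\[
 \ip ad\ge U^2+\frac{\omega^2R^2}3\ge\frac{2U|\omega|R}{\sqrt3}.
\]
Since $\ell\,a^n\ge0$ on $P$, we also have
\[
 -\ip\ell{d^n}\le\mathbb E[z\nabla\ell\cdot q(z)]
 \le\frac{\sqrt2\,\mu'|\omega|hU}{\sqrt3}
 \le\frac{\mu'h}{\sqrt2R}\,\ip ad .
\]
The last factor is less than $1$, so \eqref{eq:energy} forces $a=0$. $\Box$

\section{Proof of Proposition \ref{prop:rigid}}
\label{app:rigid}

On three points the resultant determines the load, so $\Gamma=1$. For a
parallelogram with side directions $e_1,e_2$, the stated friction laws are
those with $\|u\|=k_1|e_1\cdot u|+k_2|e_2\cdot u|$ and $k_1,k_2>0$. The
function $e_j\cdot v(p)$ is constant along $e_j$. Hence $\|v\|$ agrees with an
affine function on the four vertices, and $\Gamma=1$.

Conversely, let $\Gamma=1$ and let $S$ have at least four points. There is no
pivot, so any four points of $S$ form a strictly convex quadrilateral $ABCD$.
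Put $N(q)=\|q^\perp\|$. Applying \eqref{eq:gamma} in both directions to the
loads on the two diagonals gives, for all $c$,
\[
 m_AN(c-A)=m_BN(c-B)+m_DN(c-D)-m_CN(c-C).
\]
Take the one-sided derivative at $c=A$ in a direction $q$, and then the even
part in $q$. For $r\ne0$, the even part of the directional derivative
$N'(r;\cdot)$ is a seminorm vanishing at $r$. It is thus a nonnegative multiple
of $|\det(r,\cdot)|$. We obtain
\[
 N(q)=k_B|\det(A-B,q)|+k_D|\det(A-D,q)|-k_C|\det(A-C,q)|
\]
with $k_B,k_C,k_D\ge0$. The three directions are distinct, so convexity of $N$
across the direction $AC$ forces $k_C=0$. As $N$ is a norm, $k_B,k_D>0$. The
friction set is therefore a parallelogram with sides parallel to $AB$ and $AD$.

The same argument applies at $B$, $C$ and $D$, so $ABCD$ is a parallelogram
with these side directions. Three vertices of such a parallelogram determine
the fourth, so $S$ has exactly four points. $\Box$

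\section{Proof of Proposition \ref{prop:many}}
\label{app:many}

Suppose that $\Gamma\le\gamma<\infty$. There is no pivot, so the points $p_i$
are the vertices of a convex polygon. Its exterior angles $\varphi_i$ sum to
$2\pi$. The separation argument leading to \eqref{eq:sandwich}, applied to the
spin about $p_i$, gives an affine function $\ell_i$ with
\begin{equation}\label{eq:li}
 |p-p_i|\le\ell_i(p)\le\gamma|p-p_i|\qquad(p\in S).
\end{equation}
It vanishes at $p_i$ and has slope at least $1$ along both sides leaving $p_i$.
The unit vectors of these sides have a sum of length $2\sin(\varphi_i/2)$.
Hence
\begin{equation}\label{eq:grad}
 |\nabla\ell_i|\ge1/\sin(\varphi_i/2)\ge2/\varphi_i .
\end{equation}

\subsection{Bound by the Width}

Choose $i$ with $\varphi_i\le2\pi/n$. On $S$, the function $\ell_i$ takes
values in $[0,\gamma D]$ and varies by at least $W|\nabla\ell_i|$. With
\eqref{eq:grad} and $\gamma=\Gamma$, this proves (i).

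\subsection{Construction}

Put $u_i=(i-\frac{n+1}2)\log\rho$ and
$p_i=(\tanh u_i,\ \varepsilon\sech u_i)$ for $1\le i\le n$, where
$0<\varepsilon\le1$. Consider the affine function
$k_i(x,y)=1-x\tanh u_i-(y/\varepsilon)\sech u_i$. Then
\[
 k_i(p_j)=\frac{\cosh(u_i-u_j)-1}{\cosh u_i\cosh u_j},\qquad
 \lim_{\varepsilon\to0}|p_i-p_j|=\frac{\sinh|u_i-u_j|}{\cosh u_i\cosh u_j}.
\]
For $j\ne i$, the quotient of these two quantities is $\tanh(|u_i-u_j|/2)$,
which lies in $[1/\gamma,1)$. For small $\varepsilon$, a positive multiple of
$k_i$ therefore satisfies \eqref{eq:li}. So \eqref{eq:gamma} holds with
constant $\gamma$ for the spin about each $p_i$, and $\Gamma\le\gamma$ by
Proposition~\ref{prop:formula}.

The diameter is at most $2$. Since $\cosh u_i\le\rho^{(n-1)/2}$, all distances
are at least $\rho^{-(n-1)}\sinh(\log\rho)$. The spread is thus at most
$C_\gamma\rho^n$.

\subsection{Lower Bound on the Spread}

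Let $S$ have $\Gamma\le\gamma$ and spread $\Delta$. Apply a similarity that
puts the ends of a diameter at $(0,0)$ and $(1,0)$. From now on, indices range
over the other $n-2$ vertices $p_i=(x_i,y_i)$, which have $0<x_i<1$. Let
$\delta_i>0$ be the absolute change of slope of the boundary at $p_i$, and let
$H(x)$ be the length of the vertical chord at abscissa $x$. The function $H$ is
concave and piecewise linear, and vanishes at $0$ and $1$. Each vertex $p_j$
lowers its slope by $\delta_j$, so
\begin{equation}\label{eq:H}
 H(x)=\sum_j\delta_j\min(x,x_j)\,\big(1-\max(x,x_j)\big).
\end{equation}

\emph{An inequality at each flat vertex.} Put $b_i=1/\gamma-2\varphi_i$, and
call $p_i$ \emph{flat} if $b_i>0$. For such a vertex write
$\ell_i=\lambda(x-x_i)+\kappa(y-y_i)$. The values of $\ell_i$ at the ends of
the diameter lie in $[0,\gamma]$, so $|\lambda|\le\gamma$. By \eqref{eq:grad},
$|\kappa|\ge2/\varphi_i-\gamma>3\gamma$. The sides leaving $p_i$ have direction
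vectors $(1,r_+)$ and $(-1,-r_-)$ with $|r_+-r_-|=\delta_i$. The product of
$\nabla\ell_i$ with each is at least $1$, and adding the two gives
$|\kappa|\delta_i\ge2$.

On $S$ we have $\ell_i\le\gamma|x-x_i|+\gamma|y-y_i|$ and
$|\kappa||y-y_i|\le\ell_i+\gamma|x-x_i|$. Eliminating $|y-y_i|$ yields
\begin{equation}\label{eq:flat}
 |x-x_i|\ge\frac{|\kappa|-\gamma}{\gamma(|\kappa|+\gamma)}\,\ell_i
 \ge\Big(\frac1\gamma-\varphi_i\Big)\ell_i\qquad\text{on }S.
\end{equation}
At the ends of the diameter $\ell_i\ge1/\Delta$, so both $x_i$ and $1-x_i$ are
at least $1/(2\gamma\Delta)$.

Inequality \eqref{eq:flat} also gives $b_i\ell_i\le x_i(1-x)+(1-x_i)x$ on $S$.
Both sides are affine, so this holds on $\conv S$. At the other end of the
vertical chord through $p_i$ we have
$\ell_i=|\kappa|H(x_i)\ge2H(x_i)/\delta_i$. It follows that
\begin{equation}\label{eq:vertex}
 b_iH(x_i)\le\delta_i\,x_i(1-x_i).
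\end{equation}

\emph{Summation.} Keep only the flat vertices, and set
\[
 u_i=\tfrac12\log\frac{x_i}{1-x_i},\qquad z_i=\delta_i\sqrt{x_i(1-x_i)},\qquad
 Q_{ij}=e^{-|u_i-u_j|}.
\]
The $u_i$ lie in an interval of length $\Lambda=\log(2\gamma\Delta)$. By
\eqref{eq:H} and \eqref{eq:vertex}, $b_i(Qz)_i\le z_i$. Using
$2b_ib_j\le b_i^2z_j/z_i+b_j^2z_i/z_j$, we get
\[
 b^\top Qb\le\sum_ib_i^2\,\frac{(Qz)_i}{z_i}\le\sum_ib_i .
\]
We now use the weighting of a finite subset of the line from \cite{leinster}.
Order the $u_i$. Let $g_i^-$ and $g_i^+$ be the gaps on either side of $u_i$,
the two outer gaps being infinite, and put
$m_i=\frac12\tanh(g_i^-/2)+\frac12\tanh(g_i^+/2)$. Because
$(1+e^{-g})\tanh(g/2)=1-e^{-g}$, the contributions to $(Qm)_i$ of the gaps on
each side of $u_i$ telescope to $\frac12$. So $(Qm)_i=1$ for all $i$. The
kernel $e^{-|u|}$ is positive definite, so Cauchy--Schwarz gives
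\[
 \Big(\sum_ib_i\Big)^2=(b^\top Qm)^2\le(b^\top Qb)(m^\top Qm)
 \le\sum_ib_i\sum_im_i .
\]
There are fewer than $n$ finite gaps, of total length at most $\Lambda$. By
concavity of $\tanh$,
\[
 \frac{n-2}\gamma-4\pi\le\sum_ib_i\le\sum_im_i\le1+n\tanh\frac{\Lambda}{2n}.
\]
The first inequality holds because the discarded vertices have $b_i\le0$. The
chain remains valid if no vertex is flat. Hence
$\tanh(\Lambda/2n)\ge1/\gamma-16/n$.

On $[0,1/\gamma]$ the derivative of $\operatorname{artanh}$ is at most
$\gamma^2/(\gamma^2-1)$, and $2\operatorname{artanh}(1/\gamma)=\log\rho$. For
$n\ge16\gamma$ we conclude that
\[
 \log(2\gamma\Delta)\ge n\log\rho-\frac{32\gamma^2}{\gamma^2-1}.
\]
Since $\Delta\ge1$, the finitely many smaller values of $n$ are absorbed in
$c_\gamma$. $\Box$

\end{document}
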